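# Subsampled Convex Relaxations of ReLU Neural Networks Lose Polynomial Factors on Well-Conditioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Pilanci proved that, on Gaussian data with $n\asymp d$, a convex program over randomly sampled activation patterns approximates weight-decay training of two-layer ReLU networks within $O(\sqrt{\log n})$. We determine how much of this survives when the data is only assumed to be well conditioned. With polylogarithmic conditioning and polynomially many patterns, the worst-case ratio of their sampler is $n^{1/2\pm o(1)}$. For the best possible choice of patterns made without the labels, it is $n^{1/4\pm o(1)}$. Both lower bounds use labels generated by one neuron. When the patterns may depend on the labels, a polynomial-time algorithm achieves a ratio that depends on the conditioning alone.

## 1. Introduction

Training a two-layer ReLU network is a non-convex problem, but at sufficient width it is equivalent to a convex program (Pilanci & Ergen, 2020). The program has a cone-constrained block of variables for every activation pattern of the data. There are exponentially many patterns, so in practice one keeps a random sample.

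Kim & Pilanci (2024) justified this practice in two steps. The first drops the cone constraints. It applies to any data and depends on a condition number $\kappa$. The second restores the constraints by showing that random cones are not too sharp, and it uses Gaussianity. They suggest that this assumption can be weakened, and point to the restricted isometry property as one route.

We ask how far such an extension can go, and show the following.

- **Their sampler can lose $n^{1/2-\varepsilon}$**, even with $n=d$ and $\kappa=O_\varepsilon(1)$. A polynomial loss persists under restricted isometry of order $n^{0.99}$.
- **No label-independent rule repairs this.** On well-conditioned data the best worst-case ratio attainable with $P\ge\mathrm{poly}(n)$ patterns is $(n/\log P)^{1/4}$, up to polylogarithmic factors.
- **The loss is not computational.** Patterns chosen using the labels give a ratio independent of $n$, with no distributional assumption.

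Section 2 states the results. Section 3 constructs the examples, Section 4 gives the matching guarantees, and Section 5 concludes. Proofs are in the appendices.

### 1.1. Prior and Related Work

**Convex reformulations.** Mishkin et al. (2022) introduced the cone-free program and the decomposition of its solutions into cones. They showed that the cost of this decomposition has no universal bound. One sharp cone does not imply an optimality gap, since other cones may serve instead. Our examples control all available cones simultaneously.

**Training guarantees.** Wang & Pilanci (2023) prove hardness of approximation in general and give algorithms under conditions linking labels to inputs. Bubeck et al. (2020) construct networks with biases and near-optimal weight for nearly orthogonal inputs and bounded labels. We use their strategy of repeatedly correlating a neuron with the residual. Our neuron is different, and it allows constant correlations, arbitrary labels and no biases.

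**Random neurons.** Karhadkar et al. (2023) and Becchetti et al. (2026) bound the width at which random patterns or features reach full rank. This does not control the norm of the fit. Yehudai & Shamir (2019) show that random features cannot efficiently approximate one neuron. Here each sampled neuron may also move throughout its cone.

## 2. Main Results

### 2.1. Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, with $n\ge2$. For $y\in\mathbb R^n$ and $\beta>0$, the training optimum is
$$p^*=\min_{m,u_j,\alpha_j}\ \frac12\Big\|\sum_{j=1}^m(Xu_j)_+\alpha_j-y\Big\|^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+\alpha_j^2\big).$$

**Subsampled relaxation.** A *gate* $g\in\mathbb R^d$ defines the pattern $D=\mathrm{diag}(\mathbf 1[Xg\ge0])$ and the cone $\mathcal C_D=\{u:(2D-I)Xu\ge0\}$. For a set $\mathcal D$ of patterns, let
$$p_{\mathcal D}=\min_{u_D,v_D\in\mathcal C_D}\ \frac12\Big\|\sum_{D\in\mathcal D}DX(u_D-v_D)-y\Big\|^2+\beta\sum_{D\in\mathcal D}\big(\|u_D\|+\|v_D\|\big).$$
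Then $p_{\mathcal D}\ge p^*$, with equality when $\mathcal D$ contains every pattern (Pilanci & Ergen, 2020). Kim and Pilanci use independent *Gaussian gates* $g\sim\mathcal N(0,I)$.

**Assumption on the data.** Write $G=XX^T$.

**Definition 2.1.** For $K\ge2$, the matrix $X$ is *$K$-conditioned* if its rows are unit vectors, $\|G\|\le K$, and $1-G_{ij}^2\ge1/K$ for all $i\ne j$.

The condition number of Kim and Pilanci is $\kappa=\|G\|/\lambda_{\min}(\mathbb E[DGD])$, with $D$ from a Gaussian gate. Every $K$-conditioned matrix has $\kappa=O(K^3)$ (Lemma A.2). Gaussian data with $n=cd$ and $c\ge1$ is $O(c)$-conditioned with high probability after its rows are normalized.

### 2.2. Overview of Theoretical Results

Throughout, $C$ is an absolute constant that may change from line to line.

**Theorem 2.2 (Gaussian gates).** For every $\varepsilon\in(0,1/4]$ there is a $K$ with the following property. For all integers $s\ge2$ and $L\ge1$, there are a $K$-conditioned square matrix $X$ with $K^{L+1}s\le n\le2K^{L+1}s$ and a unit vector $w$ such that:

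1. Any $s$ rows of $X$ have all singular values in $[1-\varepsilon,1+\varepsilon]$.
2. If $y=(Xw)_+$, $\beta\le n^{-1/2}$, and $\mathcal D$ comes from $P$ Gaussian gates, then with probability at least $1-Pne^{-s}$,
$$p_{\mathcal D}\ge\frac12\Big(\frac n{2Ks}\Big)^{1/2-\varepsilon}p^*.$$

Our main lower bound allows the patterns to depend arbitrarily on $X$.

**Theorem 2.3 (All label-independent patterns).** Let $N$ be a sufficiently large power of two and let $s\ge1$ be an integer. There are a $K$-conditioned matrix $X$, with
$$K=C\log^6N,\qquad d=N^2s,\qquad d\le n\le Kd,$$
and a random unit vector $w$ with the following property. Fix any set $\mathcal D$ of at most $e^s$ patterns. With probability at least $1-N^{-s}$, for $y=(Xw)_+$ and all $\beta\le n^{-1/2}$,
$$p_{\mathcal D}\ge\frac{(n/s)^{1/4}}{C\log^{7/2}N}\,p^*.$$

Both exponents are optimal, and the dependence on $n$ disappears when the labels are used.

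**Theorem 2.4 (Matching guarantees).** Let $X$ be $K$-conditioned.

**(a)** With probability at least $1-e^{-n}$, a sample of $(Kn)^C$ Gaussian gates satisfies $p_{\mathcal D}\le CK^2\sqrt n\,p^*$ for all $y,\beta$.

**(b)** For each integer $1\le s\le n$, there is a set $\mathcal D$ of at most $(Kn)^{Cs}$ patterns such that, for all $y,\beta$,
$$p_{\mathcal D}\le CK^{11}\Big(\frac{n\log n}s\Big)^{1/4}p^*.$$

**(c)** Given $y$ and $\beta$, put $T=\log(2+\|y\|/\beta)$. A randomized algorithm finds a set $\mathcal D$ of at most $CK^{16}T$ patterns with $p_{\mathcal D}\le CK^8p^*$. It uses $\mathrm{poly}(n,d,K,T)$ arithmetic operations in expectation.

Replacing $X$ by $\mathrm{diag}(X,I)$ preserves the conditioning and the gaps, so the examples cover all large $n$. For $K=C\log^6n$ and a sufficiently large polynomial budget of patterns, we obtain:

| Choice of patterns | Worst-case ratio |
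|---|---|
| Gaussian gates | $n^{1/2\pm o(1)}$ |
| Best choice given $X$ | $n^{1/4\pm o(1)}$ |
| Polynomial-time choice given $X$ and $y$ | $O(K^8)$ |

Taking $N\asymp\log^2n$ in Theorem 2.3 shows that every label-independent rule misses the factor $O(\sqrt{\log n})$ already at $K=O((\log\log n)^6)$. This holds even with $\exp(n/\mathrm{polylog}\,n)$ patterns, out of at most $2^n$ in total.

### 2.3. Notations for Proof

Define
$$h_D(\lambda)=\max_{u\in\mathcal C_D,\ \|u\|\le1}|\lambda^T(Xu)_+|,\qquad h_{\mathcal D}=\max_{D\in\mathcal D}h_D.$$
Thus $h_{\mathcal D}$ is the support function of
$$B_{\mathcal D}=\mathrm{conv}\{\pm(Xu)_+:\ \|u\|\le1,\ u\in\mathcal C_D,\ D\in\mathcal D\}.$$
If $\|\cdot\|_{\mathcal D}$ is its gauge, then $p_{\mathcal D}=\min_v\frac12\|v-y\|^2+\beta\|v\|_{\mathcal D}$. We write $B_*$ when all patterns are used.

**Lemma 2.5.** Let $X$ be $K$-conditioned.

**(a)** If $h_{\mathcal D}(\lambda)\ge r\|\lambda\|$ for all $\lambda$, then $p_{\mathcal D}\le(\sqrt K/r)p^*$.

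**(b)** Let $y=(Xw)_+$ with $\|w\|=1$. Suppose a unit vector $\lambda$ satisfies $\lambda^Ty=1$ and $h_{\mathcal D}(\lambda)\le1/R$, where $R\le\sqrt n$. Then $p_{\mathcal D}\ge Rp^*/2$ for all $\beta\le n^{-1/2}$.

### 2.4. Overall Proof Strategy

Conditioning limits how strongly one group of coordinates can act on the next. Cone constraints, however, can be chained. Our examples use such chains to force a vector with one large coordinate to have many others, so that the available cones contain nothing close to the target neuron.

For the upper bounds we find two families of patterns. One controls the largest entries of $\lambda$, and the other controls $\|\lambda\|_1/\sqrt n$. Interpolating between them gives the exponent $1/4$.

## 3. Lower Bounds for the Constrained Relaxation

### 3.1. Warmup: Gaussian Gates on a Tree

Take a complete $\Delta$-ary tree of depth $L$, and put $m=\Delta s$. Give each node $v$ a block of coordinates $u_v\in\mathbb R^m$. Stack the blocks of its children into $u_{\mathrm{ch}(v)}\in\mathbb R^{\Delta m}$. For $A\in\{\pm m^{-1/2}\}^{\Delta m\times m}$, define a square matrix $X$ with unit rows by letting $Xu$ consist of
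$$u_{\rm root}\qquad\text{and}\qquad\frac{u_{\mathrm{ch}(v)}+\eta Au_v}{\sqrt{1+\eta^2}}\quad\text{for each internal node }v.$$
A Gaussian gate prescribes noisy signs for these entries. Every choice of $u_v$ gets a constant fraction of them wrong, and the children must compensate.

**Proposition 3.1.** Let $0<\eta\le1/12$, $s\ge2$ and $\Delta\ge C$. For some $A$, the matrix $X$ is $\Delta$-conditioned and any $s$ rows have singular values in $[1-3\eta,1+3\eta]$. Moreover, with probability at least $1-ne^{-s}$, every $u$ in the cone of a Gaussian gate satisfies
$$\|u\|\ge(\eta\sqrt\Delta/40)^L\,\|u_{\rm root}\|.$$

### 3.2. Sparse Random Data

The same mechanism occurs in a natural model with independent isotropic rows.

**Proposition 3.2.** Fix $c>2$, and let $n=\lceil cd\rceil$ and $k=\lceil\log^2d\rceil$. Draw each row independently, with a uniformly random support of size $k$ and random entries $\pm k^{-1/2}$ on it. Let $y=(Xx_1)_+$ and $\beta\le n^{-1/2}$. With probability $1-o(1)$, $X$ is $O_c(\log n)$-conditioned and polynomially many Gaussian gates give
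$$p_{\mathcal D}\ge\exp\big(\Omega_c(\log n/\log\log n)\big)\,p^*.$$

### 3.3. Data on Which Every Cone Is Sharp

The tree has good cones, although Gaussian gates miss them. To defeat arbitrary patterns we use a different observation. If the data contains the directions $b+b'$ and $b-b'$, then every cone fixes the order of $|b^Tu|$ and $|b'^Tu|$. Placing such pairs on the edges of an expander forces many comparisons by transitivity.

The next lemma adapts the halving argument in Fox's (2006) bipartite Dilworth theorem.

**Lemma 3.3.** Suppose any two disjoint sets of $m$ vertices in a graph are joined by an edge. Let $\preceq$ be a preorder in which adjacent vertices are comparable, and put $U(a)=\{a':a\preceq a'\}$. Then fewer than $3m(\lceil\log_2m\rceil+1)$ vertices satisfy $|U(a)|<m$.

Consequently most of the measurements $b^Tu$ are small throughout the cone. We choose the measurements at all scales, so that most coordinates of $u$ can be recovered stably after the exceptional measurements are erased.

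**Proposition 3.4.** For every sufficiently large power of two $N$, there is a $C\log^6N$-conditioned matrix with $N$ columns whose rows include $e_1,\dots,e_N$, such that **every** pattern $D$ satisfies
$$\sum_{j=1}^N\ \max_{u\in\mathcal C_D,\ \|u\|\le1}u_j^2\ \le\ C\log^4N.$$

For comparison, the sum equals $1$ for a ray and $N$ for an orthant.

## 4. Guarantees for Well-Conditioned Data

In this section $X$ is $K$-conditioned.

### 4.1. Patterns That Use the Labels

Given a residual $\lambda$, we draw a Gaussian vector whose covariance is adapted to $\lambda$. We then push it away from each nearby hyperplane $x_i^\perp$ with $\lambda_i>0$. A push of relative size $t$ gains order $t^2$ on these rows and loses only order $t^{5/2}$ on the others.

**Proposition 4.1.** Put $r=K^{-15/2}/C$. Given $\lambda$, one can find a unit vector $u$ with $|\lambda^T(Xu)_+|\ge r\|\lambda\|$ in expected time $\mathrm{poly}(n,d,K)$. In particular, $B_*$ contains the Euclidean ball of radius $r$.

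### 4.2. Patterns That Ignore the Labels

Here we need room to move inside a cone chosen in advance. We obtain it by shifting a Gaussian gate away from all hyperplanes while rarely changing any given sign. The tool is a weighted form of Bang's (1951) plank lemma.

**Lemma 4.2.** For every $\mu\in\mathbb R^n$ there is a random vector $e$ such that $\|e\|\le6K\sqrt n$ and, for every $i$,
$$|\mu_i+x_i^Te|\ge1\ \text{ almost surely},\qquad\mathbb E(x_i^Te)^2\le36K^2.$$

**Proposition 4.3.** There is a distribution over patterns such that, for all $\lambda$,
$$\big(\mathbb E\,h_D(\lambda)^2\big)^{1/2}\ge\frac{\|\lambda\|_1}{CK^{13}\sqrt{n\log n}}.$$

### 4.3. Proof of the Main Results

Theorem 2.2 places the target neuron at the root of the tree. Theorem 2.3 takes many copies of Proposition 3.4 and a random coordinate in each. Theorem 2.4 combines the estimates above with sampling and a greedy fit. Appendix D gives the details.

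## 5. Conclusion

Good conditioning suffices for polynomial-time approximate training. It does not suffice for a small convex program whose patterns are chosen before the labels. The same lower bounds apply to any training method whose neurons remain in the cones of a label-independent initialization.

Two questions remain. We do not know whether every label-independent rule must lose a power of $n$ when $K$ is constant, since Theorem 2.3 lets $K$ grow slowly. We also have not optimized the powers of $K$ in Theorem 2.4.

## A. Useful Lemmas

**Lemma A.1** (Vershynin, 2018, Theorem 4.6.1). An $a\times b$ matrix of independent random signs, with $a\ge b$, has all singular values within $C(\sqrt b+t)$ of $\sqrt a$ with probability at least $1-2e^{-t^2}$.

In the next three lemmas $X$ is $K$-conditioned. Note that $\sum_jG_{ij}^2=\|Xx_i\|^2\le K$.

**Lemma A.2.** For a Gaussian gate, $\mathbb E[DGD]\succeq I/(CK^2)$ and $\mathbb E[(Xg)_+(Xg)_+^T]\succeq I/(CK^3)$.

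*Proof.* Let $k$ be the least even integer exceeding $2+2K\log(2K)$. Then
$$\sum_{j\ne i}|G_{ij}|^k\le K(1-1/K)^{(k-2)/2}\le\tfrac12,$$
so the entrywise power $G^{\circ k}$ is at least $I/2$.

Put $f(\rho)=\frac14+\frac1{2\pi}\arcsin\rho$. The two matrices arise by applying $\rho f(\rho)$ and $\frac1{2\pi}+\int_0^\rho f$ entrywise to $G$. Both power series have nonnegative coefficients. The coefficients of $\rho^k$ are at least $k^{-3/2}/C$ and $k^{-5/2}/C$, respectively. All entrywise powers of $G$ are positive semidefinite, so the bounds follow. ∎

**Lemma A.3.** Let $0<\delta\le1$, and let $\mathcal D$ consist of $P\ge Cn(K/\delta)^3$ independent copies of a random pattern $D$. With probability at least $1-e^{-n}$, every unit $\lambda$ satisfies $h_{\mathcal D}(\lambda)^2\ge\mathbb Eh_D(\lambda)^2-\delta$.

*Proof.* On the unit sphere, $h_D^2$ lies in $[0,K]$ and is $2K$-Lipschitz. Take a $\delta/(8K)$-net of size at most $(24K/\delta)^n$. At each net point, Hoeffding's inequality bounds the probability that the empirical mean falls short by $\delta/2$ by $e^{-P\delta^2/(2K^2)}$. Apply a union bound, and note that the maximum is at least the empirical mean. ∎

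**Lemma A.4.** For every probability vector $p\in\mathbb R^n$ there are weights $\nu_i\ge p_i+1/n$ with $\sum_i\nu_i\le4$ such that $\sigma_i^2:=\sum_jG_{ij}^2\nu_j$ satisfies
$$\nu_i\le\sigma_i^2\le2K\nu_i,\qquad\sum_i\sigma_i^2\le4K.$$

*Proof.* We use the iteration of Rubio de Francia (1984). The matrix $\Theta=G^{\circ2}$ has nonnegative entries, unit diagonal and column sums at most $K$. Take $\nu=\sum_{k\ge0}(\Theta/2K)^k(p+\mathbf 1/n)$. Then $\sum_i\nu_i\le4$ and $\nu\le\Theta\nu\le2K\nu$. The weights can be computed by solving one linear system. ∎

**Proof of Lemma 2.5.** For (a), $B_{\mathcal D}$ contains the ball of radius $r$, while $B_*$ lies in the ball of radius $\sqrt K$. The gauges therefore differ by a factor of at most $\sqrt K/r$, which is at least $1$.

For (b), the neuron $w$ gives $p^*\le\beta$. Put $t=\beta R\le1$. For every $v$,
$$\tfrac12\|y-v\|^2\ge t\lambda^T(y-v)-t^2/2,\qquad t\lambda^Tv\le\beta\|v\|_{\mathcal D}.$$
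Hence $p_{\mathcal D}\ge t-t^2/2\ge\beta R/2$. ∎

## B. Proofs in Section 3

### Proof of Proposition 3.1

**Choice of $A$.** Fix a $1/100$-net $\mathcal N$ of the unit sphere of $\mathbb R^m$, with $|\mathcal N|\le300^m$. For large $\Delta$, a random sign matrix $A$ has the following properties with positive probability.

1. $\|A\|^2\le2\Delta$.
2. Every submatrix of $s$ rows has norm at most $2$.
3. For each $z\in\mathcal N$, at least $\Delta m/8$ entries of $Az$ have magnitude at least $1/(2\sqrt m)$.

The first two follow from Lemma A.1, with a union bound over at most $(e\Delta^2)^s$ submatrices for the second. For the third, the Paley–Zygmund inequality gives probability at least $3/16$ for each entry. Hoeffding's inequality and a union bound over $\mathcal N$ then apply.

**Conditioning.** Before its rows are normalized, $X$ equals $I+\eta E$, where $E$ consists of copies of $A$ on disjoint rows and columns. Hence $\|X\|^2\le(1+\eta\sqrt{2\Delta})^2\le\Delta$. For $s$-sparse $\lambda$, property 2 gives $\|E^T\lambda\|\le2\|\lambda\|$. So the singular values of any $s$ rows lie between $(1-2\eta)/\sqrt{1+\eta^2}\ge1-3\eta$ and $1+2\eta$. Applying this to two rows gives $|G_{ij}|\le7/16$.

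**Growth.** Fix an internal node $v$. The gate prescribes the signs $\tau=\mathrm{sgn}(g_{\mathrm{ch}(v)}+\eta Ag_v)$. Condition on $g_v$ with $\|g_v\|^2\le4m$, which fails with probability at most $e^{-m/2}$. Then fewer than $\Delta m/16$ entries of $Ag_v$ exceed $12$ in magnitude.

For $z\in\mathcal N$, at least $\Delta m/16$ indices therefore satisfy both $|(Az)_i|\ge1/(2\sqrt m)$ and $|\eta(Ag_v)_i|\le1$. Each of them has $\tau_i(Az)_i<0$ independently with probability above $0.15$. Except with probability $e^{-\Delta m/3200}$, at least a tenth of them do. In that case the negative part of $\tau\circ Az$ has squared norm at least $\Delta/640$.

A union bound over $\mathcal N$ and property 1 now give
$$\|(\tau\circ Az)_-\|\ge\frac{\sqrt\Delta}{40}\|z\|\qquad\text{for all }z\in\mathbb R^m.$$
The failure probability is at most $e^{-m/2}+300^me^{-\Delta m/3200}\le e^{-s}$.

For $u$ in the cone, $\tau\circ(u_{\mathrm{ch}(v)}+\eta Au_v)\ge0$. Hence
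$$\|u_{\mathrm{ch}(v)}\|\ge\eta\|(\tau\circ Au_v)_-\|\ge\frac{\eta\sqrt\Delta}{40}\|u_v\|.$$
Take a union bound over the nodes, and sum the squares level by level. ∎

### Proof of Proposition 3.2

The matrix Chernoff inequality gives $\|X\|^2=O_c(\log n)$. Two given supports share $k/2$ coordinates with probability at most $2^k(k/d)^{k/2}$. A union bound proves the conditioning claim.

Fix $2<c'<c$ and put $b=\lceil c'k\rceil$. We grow a forest whose level zero is the support of $x_1$. To process a coordinate $a$, inspect each unrevealed row, and reveal its support if it contains $a$. Accept the row if its other coordinates are not yet in the forest, and make them children of $a$. Stop accepting after $b$ rows. Continue to the greatest depth $L$ at which the forest has at most $\sqrt d$ coordinates, so $L=\Theta_c(\log d/\log\log d)$.

With high probability each column has at most $2ck$ nonzero entries, so only $o(n)$ rows are revealed. Unrevealed supports are independent and uniform among those avoiding the processed coordinates. Each inspected row is thus acceptable with conditional probability $(1-o(1))k/d$. By Chernoff's bound, a coordinate obtains its $b$ rows except with probability $e^{-\Omega_c(k)}$.

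Fix such an $X$, and choose $\delta>0$ with $\gamma:=(1/2-2\delta)c'>1$. Consider a Gaussian gate, and condition on $g_a$ with $|g_a|\le\delta\sqrt k$. Over the accepted rows of $a$, the signs of $X_{ia}\,x_i^Tg$ are independent and take each value with probability at least $1/2-\delta$. So each value occurs at least $(1/2-2\delta)b$ times. The total failure probability is $e^{-\Omega_c(k)}$, which permits a union bound over all coordinates and gates.

For $u$ in the cone, at least $\gamma k$ accepted rows have $X_{ia}u_a$ of the wrong sign, unless $u_a=0$. The other coordinates of each such row must have squared norm at least $u_a^2/k$. The squared norm therefore grows by a factor $\gamma$ per level, and $|x_1^Tu|\le\gamma^{-L/2}\|u\|$. Apply Lemma 2.5(b) with $\lambda=e_1$. ∎

### Proof of Lemma 3.3

Put $k=\lceil\log_2m\rceil$ and suppose that $3m(k+1)$ vertices have $|U(a)|<m$. Sort them by decreasing $|U(a)|$ and cut the list into sets $V_0,\dots,V_k$ of size $3m$. If $a\in V_i$ and $a'\in V_{i+1}$ are adjacent, then $a\preceq a'$. Otherwise $U(a)$ would be a proper subset of $U(a')$.

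Write $U(S)=\bigcup_{a\in S}U(a)$. We construct $S_i\subseteq V_0$ with
$$|S_i|\le2^{k-i},\qquad|U(S_i)\cap V_i|\ge m.$$
Any $m$ vertices of $V_0$ serve as $S_0$. Given $S_i$, fewer than $m$ vertices of $V_{i+1}$ lack a neighbor in $U(S_i)\cap V_i$. Hence $|U(S_i)\cap V_{i+1}|>2m$, and one half of $S_i$ serves as $S_{i+1}$. The single vertex $a\in S_k$ has $|U(a)|\ge m$, a contradiction. ∎

### Proof of Proposition 3.4

Put $\ell=\log_2N$, and let $C_0,C_1$ be large constants. A *scale* is a power of two $q$ with $C_1\ell\le q\le N/4$.

**Step 1: groups.** At each scale $q$, take $\ell$ independent uniformly random partitions of $[N]$ into labeled groups of size $q$. With high probability the following holds at every scale.

> **(P)** Given any family of at most $N/(4q)$ groups of scale $q$, fewer than $N/q$ coordinates have all $\ell$ of their groups in the family.

To see this, put $t=N/(4q)$ and fix $t$ group labels and $4t$ coordinates. In each partition these groups cover at most a quarter of the positions. So the coordinates are covered in all partitions with probability at most $4^{-4t\ell}=N^{-8t}$. There are at most $N^{2t}N^{4t}$ choices, and at most $\ell$ scales.

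**Step 2: measurements.** Give each group of size $q$ its own $C_0q$ independent vectors, with random entries $\pm q^{-1/2}$ on the group and zeros elsewhere. Call all these vectors $b_1,\dots,b_M$, so that $N\le M\le C_0N\ell^2$. With high probability:

- For each group, its $C_0q\times q$ matrix has norm at most $2\sqrt{C_0}$. After any $q$ rows are deleted, its least singular value is at least $1$.
- We have $|b_a^Tb_{a'}|\le1/100$ for $a\ne a'$, and $\|b_a\|_\infty\le1/100$.

For the first claim, use Lemma A.1 with $t^2=q(2+\log C_0)$ and a union bound over at most $(eC_0)^q$ deletions. Each group fails with probability at most $4e^{-q}$. For the second, Hoeffding's inequality bounds the failure probability of a pair by $2e^{-C_1\ell/20000}$. Both union bounds succeed for large $C_1$.

There are at most $\ell^2$ partitions, so
$$\sum_a(b_a^Tu)^2\le4C_0\ell^2\|u\|^2.\tag{1}$$

**Step 3: the data.** Put $m=\lfloor N/(24\ell)\rfloor$. Take a random graph on $[M]$ with edge probability $3(\log M)/m$. The probability that some two disjoint $m$-sets have no edge between them is at most $M^{2m}M^{-3m}$. By Chernoff's bound, all degrees are at most $C\ell^4$ with high probability. Fix a graph with both properties.

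The rows of the data matrix are
$$e_1,\dots,e_N\qquad\text{and}\qquad\frac{b_a\pm b_{a'}}{\|b_a\pm b_{a'}\|}\quad\text{for each edge }aa'.$$
Distinct rows have inner product at most $1.03/1.98<0.6$ in magnitude. By (1) and the degree bound, the squared operator norm is at most $C\ell^6$. The matrix is therefore $C\ell^6$-conditioned.

**Step 4: an arbitrary cone.** Fix $D$. Write $a\preceq a'$ if $|b_a^Tu|\le|b_{a'}^Tu|$ for all $u\in\mathcal C_D$. For an edge $aa'$, the difference $(b_a^Tu)^2-(b_{a'}^Tu)^2$ is a product of two linear forms, each of fixed weak sign on the cone. So adjacent vertices are comparable.

Call $a$ *bad* if $|U(a)|<m$. By Lemma 3.3 at most $N/4$ indices are bad. For any other index and any $u\in\mathcal C_D$ with $\|u\|\le1$, inequality (1) gives
$$(b_a^Tu)^2\le4C_0\ell^2/m\le C\ell^3/N.$$

Call a group of size $q$ *blocked* if more than $q$ of its measurements are bad. If $j$ lies in an unblocked group of size $q$, the singular value bound in Step 2 gives
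$$u_j^2\le Cq\ell^3/N.\tag{2}$$
At most $N/(4q)$ groups of scale $q$ are blocked. By (P), fewer than $N/q$ coordinates have no unblocked group at that scale.

Let $q_j$ be the least scale at which $j$ has an unblocked group. It depends on $D$ but not on $u$. It is undefined for fewer than four coordinates, and for those we use $u_j^2\le1$. The smallest scale is at most $2C_1\ell$. Every larger scale $q$ equals $q_j$ for at most $2N/q$ coordinates. Hence $\sum_jq_j\le CN\ell$, and summing (2) completes the proof. ∎

## C. Proofs in Section 4

### Proof of Proposition 4.1

Assume $\|\lambda\|=1$. Changing its sign if necessary, assume $\sum_{\lambda_i>0}\lambda_i^2\ge1/2$. Put $F(u)=\sum_i\lambda_i|x_i^Tu|$, and apply Lemma A.4 with $p_i=\lambda_i^2$.

Draw $g\sim\mathcal N(0,\sum_i\nu_ix_ix_i^T)$. Then $z_i=x_i^Tg$ has variance $\sigma_i^2$. For $t=432^{-2}K^{-7/2}$ and independent random signs $\epsilon_i$, define
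$$a_i=2t\sqrt{\nu_i}\;\mathbf 1\big[\lambda_i>0,\ |z_i|\le t\sqrt{\nu_i}\big],\qquad u=g+\sum_i\epsilon_ia_ix_i.$$
We have $\mathbb E\|g\|^2\le4$ and $\mathbb E\|u\|^2\le5$. We now estimate $\mathbb E[F(u)-F(g)]$.

**Positive entries.** If $\lambda_i>0$, Jensen's inequality over the other signs gives $\mathbb E_\epsilon|x_i^Tu|\ge\max(|z_i|,a_i)$. This exceeds $|z_i|$ by at least $t\sqrt{\nu_i}$ when $a_i\ne0$, an event of probability at least $t/(3\sqrt{2K})$. Since $\sqrt{\nu_i}\ge\lambda_i$, the total gain is at least $t^2/(9\sqrt K)$.

**Conditional variances.** Let $i\ne j$ and $\rho=G_{ij}$. Since $\rho^2\nu_i\le\sigma_j^2\le2K\nu_j$, every real $\theta$ satisfies
$$\begin{aligned}\mathrm{Var}(z_i-\theta z_j)&\ge\nu_i(1-\theta\rho)^2+\nu_j(\rho-\theta)^2\\&\ge\frac{\nu_i}{2K}\big[(1-\theta\rho)^2+(\rho^2-\theta\rho)^2\big]\ge\frac{\nu_i(1-\rho^2)^2}{4K}\ge\frac{\nu_i}{4K^3}.\end{aligned}$$
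Consequently $\mathbb P(a_i\ne0\mid z_j)\le2tK^{3/2}$.

**Negative entries.** If $\lambda_j<0$, then $a_j=0$. Put $S=\sum_i\epsilon_ia_iG_{ij}$ and $V=\sum_ia_i^2G_{ij}^2$. Then
$$V\le4t^2\sigma_j^2,\qquad\mathbb E[V\mid z_j]\le8t^3K^{3/2}\sigma_j^2.$$
Symmetry, Cauchy–Schwarz and Hoeffding's inequality give
$$\mathbb E_\epsilon|z_j+S|-|z_j|=\mathbb E_\epsilon(|S|-|z_j|)_+\le\sqrt{2V}\exp\Big(-\frac{z_j^2}{16t^2\sigma_j^2}\Big).$$
The exponential has mean at most $3t$. Conditioning on $z_j$ shows that the right side has mean at most $12t^{5/2}K^{3/4}\sigma_j$. Since $\sum_j|\lambda_j|\sigma_j\le2\sqrt K$, the total loss is at most $24t^{5/2}K^{5/4}$.

**Conclusion.** By the choice of $t$,
$$\mathbb E[F(u)-F(g)]\ge r':=\frac{t^2}{18\sqrt K}.$$
The variable $Y=F(u)-F(g)-\frac{r'}{10}(\|u\|+\|g\|)$ has $\mathbb EY\ge r'/2$ and $\mathbb EY^2\le CK$. So $\mathbb P(Y>0)\ge r'^2/(CK)$. Recall that $|z|=z_++(-z)_+$. When $Y>0$, one of $\pm u/\|u\|$ and $\pm g/\|g\|$ therefore has the required property with $r=r'/20$. Repeat until this happens. ∎

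### Proof of Lemma 4.2

Fix a probability vector $p$ and take $\nu$ from Lemma A.4. Put
$$H=I/n+\sum_i\nu_ix_ix_i^T,\qquad t_i=3K\nu_i.$$
Then $x_i^THx_i=1/n+\sigma_i^2\le t_i$. By Cauchy–Schwarz, $t_i\,x_i^TH^{-1}x_i\ge1$.

For signs $\epsilon_i$, let $e=H^{-1}\sum_i\epsilon_it_ix_i$. Following Bang, choose the signs to maximize $e^THe+2\sum_i\epsilon_it_i\mu_i$. Flipping sign $i$ cannot increase this quantity, so
$$\epsilon_i(\mu_i+x_i^Te)\ge t_i\,x_i^TH^{-1}x_i\ge1.$$
Moreover,
$$e^THe=3K\sum_i\epsilon_i\nu_i\,x_i^Te\le6K\Big(\sum_i\nu_i(x_i^Te)^2\Big)^{1/2}\le6K\sqrt{e^THe}.$$
Thus $e^THe\le36K^2$.

We have shown that, for every $p$, the compact set
$$\{e:\ \|e\|\le6K\sqrt n,\ \ |\mu_i+x_i^Te|\ge1\text{ for all }i\}$$
contains a point with $\sum_ip_i(x_i^Te)^2\le36K^2$. The minimax theorem gives the required distribution on this set. ∎

### Proof of Proposition 4.3

**The pattern.** Let $g$ be standard Gaussian in the row space of $X$, and put $z=Xg$. Let $\eta=K^{-10}/C$ with $C$ large. Round $z/\eta$ to the nearest integer vector $\mu$, and draw $e$ from Lemma 4.2. Let $D$ be the pattern of $g'=g+\eta e$, and let $D^0$ be that of $g$. Then
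$$|x_i^Tg'|\ge\eta/2\ \text{ for all }i,\qquad\|g'\|\le\|g\|+\sqrt n.$$
A sign change requires $|z_i|\le\eta|x_i^Te|$. Splitting at the threshold $(K\eta)^{2/3}$ and using Chebyshev's inequality gives
$$\mathbb P(D_{ii}\ne D^0_{ii})\le37(K\eta)^{2/3}.\tag{3}$$

**A direction of motion.** Given $\lambda$, put $\omega=4K$ and
$$w=\sum_j\mathrm{sgn}(\lambda_j)\sin(\omega z_j)\,x_j,\qquad W=\|Xw\|_\infty.$$
Then $\|w\|\le\sqrt{Kn}$. Each $x_i^Tw$ is an odd function of $g$ with Lipschitz constant at most $\omega\|X\|\|Xx_i\|\le4K^2$. The Gaussian Poincaré and concentration inequalities give
$$\mathbb E(x_i^Tw)^2\le16K^4,\qquad(\mathbb EW^4)^{1/4}\le CK^2\sqrt{\log n}.\tag{4}$$

**Its correlation with $\lambda$.** For standard Gaussians $Z,Z'$ with correlation $\rho$,
$$\psi(\rho):=\mathbb E[\mathrm{sgn}(Z)\sin(\omega Z')]=e^{-\omega^2(1-\rho^2)/2}\,\mathbb E\sin(\omega\rho|Z|).$$
In particular,
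$$\psi(1)=\sqrt{2/\pi}\int_0^\omega e^{-(\omega^2-t^2)/2}\,dt\ge\sqrt{2/\pi}\int_0^\omega e^{-\omega(\omega-t)}\,dt\ge\frac1{2\omega}.$$
The off-diagonal terms satisfy
$$\sum_{j\ne i}|G_{ij}\psi(G_{ij})|\le K\omega e^{-\omega^2/(2K)}\le\frac1{4\omega}.$$
Since $\mathbb Ew=0$, it follows that
$$\mathbb E\,\lambda^TD^0Xw=\frac12\sum_{i,j}\lambda_i\,\mathrm{sgn}(\lambda_j)G_{ij}\psi(G_{ij})\ge\frac{\|\lambda\|_1}{32K}.$$
By (3), (4) and Cauchy–Schwarz, replacing $D^0$ with $D$ changes this by at most $4\sqrt{37}K^2(K\eta)^{1/3}\|\lambda\|_1$. Our choice of $\eta$ therefore gives $\mathbb E\,\lambda^TDXw\ge\|\lambda\|_1/(64K)$.

**Staying in the cone.** Both vectors $(2W/\eta)g'\pm w$ belong to $\mathcal C_D$. Subtracting the values of $u\mapsto\lambda^TDXu$ at these two vectors gives
$$|\lambda^TDXw|\le h_D(\lambda)\big(2W\|g'\|/\eta+\|w\|\big).$$
By (4), the last factor has $L^2$ norm at most $CK^{12}\sqrt{n\log n}$. Take expectations and apply Cauchy–Schwarz. ∎

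## D. Proof of the Main Theorems

**Proof of Theorem 2.2.** In Proposition 3.1 take $\eta=\varepsilon/3$. Choose $K=\Delta$ so large that $\eta\sqrt\Delta/40\ge\Delta^{1/2-\varepsilon}$. The size is $n=\Delta s(1+\Delta+\dots+\Delta^L)$, so $\Delta^L\ge n/(2Ks)$.

Let $w$ be a coordinate vector in the root block, and let $\lambda$ select the row equal to $w$. Then $\lambda^Ty=1$. A union bound over the gates gives $h_{\mathcal D}(\lambda)\le\Delta^{-L(1/2-\varepsilon)}$ with the stated probability. Apply Lemma 2.5(b). ∎

**Proof of Theorem 2.3.** Let $X$ be block diagonal, with $k=Ns$ copies of the matrix in Proposition 3.4. It has the same conditioning, $d=N^2s$, and $d\le n=\mathrm{tr}\,G\le Kd$.

Choose an independent uniform coordinate $J_i$ in each block. Let $w$ equal $k^{-1/2}$ on these coordinates, and let $\lambda$ equal $k^{-1/2}$ on the corresponding coordinate rows. Both vanish elsewhere. They are unit vectors, and $\lambda^Ty=1$.

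Each cone is a product of cones of the blocks. For a fixed $D$, let $\omega_{ij}\in[0,1]$ be the $j$th summand of Proposition 3.4 in block $i$. Cauchy–Schwarz over the blocks gives
$$h_D(\lambda)^2\le\frac1k\sum_{i=1}^k\omega_{iJ_i}.$$
The summands are independent, with means at most $C\log^4N/N$. Since $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_i\omega_{iJ_i}\Big)\le\exp(2Cs\log^4N).$$
The sum therefore exceeds $2Cs\log^4N+s+s\log N$ with probability at most $e^{-s}N^{-s}$.

A union bound over $\mathcal D$ gives $h_{\mathcal D}(\lambda)\le C\log^2N/\sqrt N$ with probability at least $1-N^{-s}$. Apply Lemma 2.5(b), and use $\sqrt N\ge(n/(Ks))^{1/4}$. ∎

**Proof of Theorem 2.4(a).** We may project $g$ onto the row space of $X$, so that $\mathbb E\|g\|^2\le n$. Its norm is independent of its pattern. For unit $\lambda$, Lemma A.2 gives
$$\frac1{CK^3}\le\mathbb E\big(\lambda^T(Xg)_+\big)^2\le n\,\mathbb Eh_D(\lambda)^2.$$
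Apply Lemmas A.3 and 2.5(a). ∎

**Proof of Theorem 2.4(b).** On each support of size $s$, take a $1/2$-net of the unit sphere. These nets contain at most $(5n)^s$ vectors in total. For each such vector $v$, Proposition 4.1 gives $rv\in B_*$. By Carathéodory's theorem, $n+1$ patterns suffice to represent it. Include all these patterns in $\mathcal D$. If $S$ indexes the $s$ largest entries of $\lambda$ in magnitude, then
$$\|\lambda_S\|\le2h_{\mathcal D}(\lambda)/r\le CK^{15/2}h_{\mathcal D}(\lambda).$$

Next add $(Kn)^C$ patterns sampled from Proposition 4.3. Since $\|\lambda\|_1\ge\|\lambda\|$, Lemma A.3 shows that some outcome satisfies
$$\|\lambda\|_1\le CK^{13}\sqrt{n\log n}\;h_{\mathcal D}(\lambda)\qquad\text{for all }\lambda.$$
Entries outside $S$ have magnitude at most $\|\lambda_S\|/\sqrt s$. Therefore
$$\|\lambda\|^2\le\|\lambda_S\|^2+\frac{\|\lambda_S\|\,\|\lambda\|_1}{\sqrt s}\le CK^{21}\sqrt{\frac{n\log n}s}\;h_{\mathcal D}(\lambda)^2.$$
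Apply Lemma 2.5(a). ∎

**Proof of Theorem 2.4(c).** We run matching pursuit (Mallat & Zhang, 1993), starting from the residual $\lambda=y$. Proposition 4.1 supplies $\phi=\pm(Xu)_+$ with $\|u\|=1$ and $\lambda^T\phi\ge r\|\lambda\|$. Add $(r\|\lambda\|/K)\phi$ to the fit, and add the pattern of $u$ to $\mathcal D$.

Since $\|\phi\|^2\le K$, each step multiplies the squared residual by at most $1-r^2/K$. The coefficients are bounded by a geometric series with sum at most $2\|y\|/r$. After $\lceil KT/r^2\rceil\le CK^{16}T$ steps, the squared residual is at most $\beta\|y\|$. Comparing also with the zero network gives
$$p_{\mathcal D}\le\min\big\{\|y\|^2/2,\ 3\beta\|y\|/r\big\}.$$
Every fit $v$ has $\|y-v\|\ge\|y\|/2$ or $\|v\|\ge\|y\|/2$. Since $B_*$ lies in the ball of radius $\sqrt K$,
$$p^*\ge\min\big\{\|y\|^2/8,\ \beta\|y\|/(2\sqrt K)\big\}.$$
Hence $p_{\mathcal D}\le(6\sqrt K/r)\,p^*\le CK^8p^*$. ∎
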